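# Redistributing Nonconvexity Requires a Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Concave penalties on sparse vectors and low-rank matrices can be written as a familiar norm plus a smooth concave remainder. Yao and Kwok moved this remainder into the loss, which makes solvers for the norm applicable. The same penalties can be defined on any set of atoms, such as overlapping groups, rank-one tensors or sinusoids. In this paper, we determine the atomic sets on which this redistribution is possible. For a compact symmetric set of extreme atoms, we prove that the remainder is concave and differentiable for all penalties if and only if the atoms have a singular value decomposition. No inner product, group symmetry or regularity of the set is assumed. In particular, redistribution forces a single decomposition of each vector to be sparsest, to minimize every concave penalty, and to give all best $k$-term approximations. We also give a test at a single atom. It rules out latent overlapping groups, the $k$-support norm, tensors and line spectra. On the other hand, redistribution holds for the cooperative lasso and for some non-Euclidean norms.

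**Keywords:** Nonconvex regularization, Atomic norm, Singular value decomposition, Proximal algorithm

## 1. Introduction

Many learning problems minimize the sum $f(x)+g(x)$ of a smooth loss and a regularizer. The regularizer often expresses the belief that $x$ is built from a few elements of a set $\mathcal A$ of *atoms*. The standard convex choice is the atomic norm (Chandrasekaran et al., 2012),

$$\|x\|=\min\Big\{\sum_i c_i:\ x=\sum_i c_ia_i,\ c_i\ge0,\ a_i\in\mathcal A\Big\}.$$

However, this norm charges large and small coefficients at the same rate, which biases the estimate. The usual remedy is to apply a concave function $\kappa$ to the coefficients:

$$g(x)=\inf\Big\{\sum_i\kappa(c_i):\ x=\sum_i c_ia_i,\ c_i\ge0,\ a_i\in\mathcal A\Big\}.\tag{1}$$

All sums are finite. Signed coordinate vectors give $\sum_i\kappa(|x_i|)$. Unit rank-one matrices give $\sum_i\kappa(\sigma_i(X))$, by an inequality of Rotfel'd (1967).

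For coordinates, disjoint groups and matrices, Yao and Kwok (2016) showed that the *remainder*

$$\bar g(x)=g(x)-\kappa'(0)\|x\|$$

is concave and Lipschitz smooth. Hence, $f+\bar g$ can be treated as a smooth loss, and the proximal step or Frank-Wolfe oracle of the norm can be reused. Such routines exist for many other atomic norms. It is thus natural to ask: *for which atomic sets can the nonconvexity be redistributed?*

In this paper, we give a complete characterization. The proof for matrices uses the singular value decomposition (SVD), and we show that this is unavoidable. From concavity and differentiability of the remainders alone, we construct singular values, biorthogonal singular atoms, a trace inequality and an Eckart-Young theorem. The resulting SVD need not come from an inner product, and the atoms need not form a manifold.

Section 2 reviews related works. Section 3 presents the characterization, and Section 4 applies it to commonly used atoms. Section 5 concludes, and Appendix A contains the proofs.

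### Notation

We write $\langle\cdot,\cdot\rangle$ for the standard pairing on $\mathbb R^d$, $\|\cdot\|_2$ for the Euclidean norm, and $t_+=\max\{t,0\}$. The dual of the atomic norm is $\|u\|_\circ=\max_{b\in\mathcal A}\langle u,b\rangle$, with unit ball $K$. The set of nonnegative combinations of at most $k$ atoms is $R_k$, and $\operatorname{dist}$ is measured in the atomic norm. The regular subdifferential $\hat\partial g(x)$ consists of all $u$ with $g(x+h)\ge g(x)+\langle u,h\rangle-o(\|h\|)$.

## 2. Related Works

### 2.1 Concave Penalties

For separable penalties, the split into an $\ell_1$-norm and a smooth term also appears in Loh and Wainwright (2015). Concave penalties on general atoms were used by Pieper and Petrosyan (2022) and Sun and Bach (2022), whose algorithms work with the coefficients. Selesnick (2017) and Shen et al. (2019) instead subtract a Moreau-type envelope from a convex regularizer. This gives a smooth remainder by construction, but in general a regularizer different from (1).

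Gribonval and Nielsen (2007) showed that sufficiently sparse dictionary representations are optimal for all concave penalties at once. We show that redistribution forces such simultaneous optimality at every vector.

### 2.2 Abstract Singular Value Decompositions

The calculus of singular value functions (Lewis, 1995) rests on von Neumann's trace inequality. It has been extended to abstract systems by Gowda (2019) and Bùi et al. (2025). Derksen (2018) defined singular values for pairs of dual norms on a Euclidean space. The sufficiency part of our theorem follows Lewis's approach.

Alfsen and Shultz (2003) and Friedman and Russo (1989) derived spectral decompositions from axioms on projections or symmetries attached to faces. Our subtraction of one atom at a time is modeled on their arguments. Barnum and Hilgert (2019) classified spectral convex bodies under a strong symmetry assumption. The test in Section 3.1 is a conic, non-Euclidean relative of the decomposability condition of Candès and Recht (2013).

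In these works, the geometric structure is a hypothesis. To our knowledge, it has not previously been derived from smoothness of a regularizer.

## 3. When Nonconvexity Can Be Shifted to the Loss

We make the following assumptions.

- **A1.** $\mathcal A\subset\mathbb R^d$ is compact, $\mathcal A=-\mathcal A$, and $\mathcal A$ spans $\mathbb R^d$. Every atom is an extreme point of $\operatorname{conv}\mathcal A$.
- **A2.** $\kappa$ is concave and nondecreasing on $[0,\infty)$, $\kappa'$ is $\rho$-Lipschitz for some $\rho$, $\kappa(0)=0$ and $\kappa'(0)=1$.

A function satisfying A2 is called a *penalty*. After scaling, the five examples of Yao and Kwok are penalties: Geman (GP), log-sum (LSP), minimax concave (MCP), Laplace and SCAD. All five have $\kappa'(t)\to0$ as $t\to\infty$. The first four also have $\kappa''(0^+)=-\rho$.

The regularizer $g$ is subadditive, and $\kappa(\|x\|)\le g(x)\le\|x\|$. Hence, it is 1-Lipschitz in $\|\cdot\|$, and $g(ca)=\kappa(c)$ for every atom $a$. Moreover, $g(tx)/t\to\|x\|$ as $t\downarrow0$. So if $g$ is a positively homogeneous function plus a differentiable one, the homogeneous part equals $\|\cdot\|$ up to a linear term. No other norm can therefore serve as the convex regularizer.

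### 3.1 A Test at a Single Atom

For an atom $a$, define the closed convex cones

$$M_a=\{u:\langle u,b-a\rangle\le o(\|b-a\|)\text{ as }b\to a\text{ in }\mathcal A\},\qquad N_a=\{w\in M_a:\langle w,a\rangle=0\},$$

and the slices $S_a(s)=\{u\in K\cap M_a:\langle u,a\rangle=s\}$. Note that $S_a(1)=\partial\|a\|$. We say that $a$ *passes the test* if there is a vector $a^*$ with

$$S_a(s)=s\,a^*+(K\cap N_a)\qquad\text{for all }s\in[0,1].\tag{2}$$

This condition does not involve $\kappa$, and it determines $a^*$ uniquely.

**Proposition 1.** *Let $\kappa$ be a penalty with $\kappa'(t)\to0$. If $\bar g$ is differentiable at $ca$ for all $c>0$, then $a$ passes the test. Moreover, $\nabla\bar g(ca)=(\kappa'(c)-1)a^*$ whenever $0<\kappa'(c)<1$.*

Condition (2) gives $\langle a^*,a\rangle=1$ and three properties that will be used repeatedly.

- **T1.** If $v\in K$ and $\langle v,a\rangle=1$, then $v-a^*\in K\cap N_a$.
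- **T2.** $\|sa^*+w\|_\circ=\max\{s,\|w\|_\circ\}$ for $s\ge0$ and $w\in N_a$.
- **T3.** If $b$ is an atom with $\|a+b\|=2$, then $\langle a^*,b\rangle\ge0$.

### 3.2 The Characterization

**Definition 2.** *The set $\mathcal A$ has an SVD if there is a continuous map $J:\mathbb R^d\to\mathbb R^d$ with the following property. Write $a^*=J(a)$ for atoms. Every $x$ can be written as $\sum_{i=1}^r\sigma_ia_i$, with $\sigma_1\ge\dots\ge\sigma_r>0$ and $a_i\in\mathcal A$, so that*

- **D1.** *$\langle a_i^*,a_j\rangle=\delta_{ij}$;*
- **D2.** *$\sum_i\langle a_i^*,b\rangle_+\le1$ and $\sum_i\langle b^*,a_i\rangle_+\le1$ for every atom $b$;*
- **D3.** *$\operatorname{dist}(x,R_k)=\sum_{i>k}\sigma_i$ for every $k\ge0$;*
- **D4.** *$J(x)=\sum_i\sigma_ia_i^*$.*

For matrices, $J$ is the identity. D2 then follows from the Cauchy-Schwarz and Bessel inequalities, and D3 is the Eckart-Young theorem in the nuclear norm (Mirsky, 1960). The following is our main result.

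**Theorem 3.** *Under A1, the remainder $\bar g$ is concave and differentiable for every penalty $\kappa$ if and only if $\mathcal A$ has an SVD.*

**Corollary 4.** *Suppose that these equivalent conditions hold.*

1. *The $\sigma_i$ are determined by $x$. For every penalty,*
$$g(x)=\sum_i\kappa(\sigma_i),\qquad\nabla\bar g(x)=\sum_i(\kappa'(\sigma_i)-1)a_i^*.$$
2. *The SVD of $x$ attains $\|x\|$, and no decomposition of $x$ has fewer atoms.*
3. *Let $L\in(0,\infty]$ be the Euclidean Lipschitz constant of $J$. Then that of $\nabla\bar g$ is at most $\rho L$, with equality when $\kappa''(0^+)=-\rho<0$.*

Thus, the property established by Yao and Kwok, a concave and Lipschitz smooth remainder for every penalty, holds exactly when there is an SVD with Lipschitz $J$. By part 2, it can only hold if $\ell_1$-minimization over the atoms has a sparsest solution for *every* $x$.

### 3.3 When One Penalty Is Enough

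If the atoms have unit Euclidean length, restricting $\bar g$ to a ray shows that its smoothness constant is at least that of $\kappa$. The next result identifies the sets attaining this bound. It uses one penalty and does not assume concavity.

**Theorem 5.** *Let the atoms have unit Euclidean length, and let $\kappa$ be GP, LSP, MCP or Laplace. The following are equivalent:*

1. *$\bar g$ is $\rho$-Lipschitz smooth;*
2. *every atom passes the test with $a^*=a$;*
3. *$\mathcal A$ has an SVD in which $J$ is the identity.*

*In this case, for every penalty, a proximal point of $g$ is obtained by applying the scalar proximal step of $\kappa$ to each $\sigma_i$.*

One penalty is also enough for smooth atomic sets.

**Proposition 6.** *Let $\mathcal A$ be a $C^1$ submanifold near each of its points. If $\bar g$ is concave and differentiable for one of GP, LSP, MCP or Laplace, then $\mathcal A$ has an SVD.*

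## 4. Example Use Cases

Table 1 summarizes the results of this section.

**Table 1:** Redistribution for various atomic sets.

| atoms | convex regularizer | redistribution |
|---|---|---|
| unit vectors on disjoint groups | lasso, group lasso | yes (known) |
| rank-one matrices | nuclear norm | yes (known) |
| one-signed unit vectors on disjoint groups | cooperative lasso | yes |
| pairs of $\ell_q$ unit vectors, $2\le q<\infty$ | $\max\{\lVert x\rVert_q,\lVert y\rVert_q\}$ | yes |
| overcomplete dictionaries, overlapping groups | basis pursuit, latent group lasso | no |
| $k$-sparse unit vectors, $1<k<d$ | $k$-support norm | no |
| rank-one tensors of order at least 3 | tensor nuclear norm | no |
| sinusoids with at least 3 samples | line spectral norm | no |
| orthogonal matrices of size at least 3 | spectral norm | no |

### 4.1 Atoms That Allow Redistribution

**Proposition 7.** *The following sets have an SVD.*

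1. *The Euclidean unit vectors in $C\cup(-C)$, where $C$ is a self-dual cone. Here $J$ is the identity and $g(x)=\kappa(\|x^+\|_2)+\kappa(\|x^-\|_2)$, where $x^\pm$ is the projection of $\pm x$ onto $C$.*
2. *The pairs $(x,y)$ with $\|x\|_X=\|y\|_Y=1$, for two smooth and strictly convex norms. Here*
$$g(x,y)=\kappa\Big(\frac{\|x\|_X+\|y\|_Y}2\Big)+\kappa\Big(\frac{|\,\|x\|_X-\|y\|_Y|}2\Big).$$
3. *Unions of sets with an SVD that are supported on disjoint groups of coordinates.*

Parts 1 and 3, with $C$ an orthant, give a nonconvex version of the cooperative lasso (Chiquet et al., 2012). Its atoms have boundary points, at which $N_a$ is not a subspace. In part 2, $\ell_q$-norms with $2<q<\infty$ give a Lipschitz but nonlinear $J$. Hence, neither the cones in (2) nor the map $J$ can be dispensed with.

### 4.2 Atoms That Do Not

**Proposition 8.** *Let $\kappa$ be any penalty with $\kappa'(t)\to0$. For each of the following sets, $\bar g$ fails to be differentiable at a multiple of some atom.*

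1. *The union of the Euclidean unit spheres of subspaces $L_1,\dots,L_m$, none containing another, whose sum is not direct.*
2. *Real unit rank-one tensors with at least three modes of size at least 2.*
3. *The vectors $\zeta(1,z,\dots,z^{n-1})\in\mathbb C^n$ with $|\zeta|=|z|=1$, for $n\ge3$.*
4. *The $n\times n$ orthogonal matrices, for $n\ge3$.*

Part 1 covers overcomplete dictionaries, the latent group lasso (Jacob et al., 2009) and the $k$-support norm (Argyriou et al., 2012). Part 3 is the model of Bhaskar et al. (2013). The failure occurs at the simplest vectors that the regularizer is meant to promote.

Note that Yao and Kwok can handle overlapping groups in the form $\sum_j\kappa(\|x_{\mathcal G_j}\|_2)$. Part 1 shows that the latent form behaves differently.

## 5. Conclusion

We showed that the nonconvexity of all concave atomic penalties can be moved to the loss exactly when the atoms have an SVD. This yields new regularizers to which the method applies, and a short test that excludes several standard ones. We have not settled whether a single penalty suffices beyond the cases in Section 3.3. Our negative results also leave open splits whose convex part is not positively homogeneous.

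## Appendix A. Proofs

Throughout, $\psi(t)=t-\kappa(t)$ and $\Psi=-\bar g$. If $\bar g$ is differentiable at $x$, then $\hat\partial g(x)=\partial\|x\|+\nabla\bar g(x)$. Recall also that differentiable convex functions are $C^1$.

### A.1 Proposition 1

**Lemma 9.** *If $s=\kappa'(c)\in(0,1)$, then $\hat\partial g(ca)=S_a(s)$.*

*Proof.* The inclusion $\subset$ holds because $g$ is 1-Lipschitz and $g(tb)=\kappa(t)$ for all atoms $b$.

Conversely, let $u\in S_a(s)$ and $\delta=\|h\|\to0$. Choose a decomposition of $ca+h$ whose cost is at most $g(ca+h)+\delta^2\le\kappa(c)+\delta+\delta^2$. Let $c_1b$ be its largest term, and $\tau$ the sum of the other coefficients.

We have $c_1+\tau\ge c-\delta$, and the cost is at least $\kappa(c_1+\tau)$. As $s>0$, it follows that $c_1+\tau\to c$. The cost is also at least $(c_1+\tau)\kappa(c_1)/c_1$. The ratio $\kappa(t)/t$ is nonincreasing, and has a negative derivative at $c$ because $s<1$. Hence $c_1\to c$ and $\tau\to0$.

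Since $\|c_1b-ca\|\le\tau+\delta$, we have $|c_1-c|\le\tau+\delta$ and $\|b-a\|=O(\tau+\delta)$. The cost is at least

$$\kappa(c_1)+\kappa(\tau)\ge\kappa(c)+s(c_1-c)+\tau-O((\tau+\delta)^2).$$

Comparing with the upper bound, and using $s<1$, gives $\tau=O(\delta)$. Finally, $u\in K\cap M_a$ gives $\langle u,h\rangle\le s(c_1-c)+\tau+o(\delta)$. Thus $g(ca+h)\ge\kappa(c)+\langle u,h\rangle-o(\delta)$. ∎

The derivative $\kappa'$ takes every value in $(0,1)$. By Lemma 9, $S_a(s)=S_a(1)+t(s)$ for $0<s\le1$, where $t(1)=0$ and $t(s)=\nabla\bar g(ca)$ if $s=\kappa'(c)<1$.

A convex combination of two slices lies in the corresponding intermediate slice. A compact set cannot contain a nontrivial translate of itself, so $t$ is affine: $t(s)=(s-1)a^*$. By closedness and convexity, $S_a(0)=K\cap N_a$ is the limit of $S_a(s)$ as $s\downarrow0$. This proves (2).

T1 is the case $s=1$ of (2). For T2, the vector $sa^*+w$ lies in $M_a$, so by (2) it lies in $K$ exactly when $s\le1$ and $w\in K$. For T3, take $v\in K$ equal to 1 at $a$ and $b$, and evaluate $v-a^*\in K$ at $b$. ∎

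### A.2 Theorem 3 (Sufficiency) and Corollary 4

**Lemma 10.** *Suppose that every $x$ has a decomposition satisfying D1 and D2. Then its coefficients are determined by $x$. If $\chi$ is convex and differentiable on $[0,\infty)$ with $\chi(0)=\chi'(0)=0$, then $x\mapsto\sum_i\chi(\sigma_i)$ is convex, with subgradient $p=\sum_i\chi'(\sigma_i)a_i^*$.*

*Proof.* Let $y=\sum_j\tau_jb_j$ be another such decomposition. By D2, the matrix $m_{ij}=\langle a_i^*,b_j\rangle_+$ has row and column sums at most 1. Convexity gives $\chi'(\sigma)\tau\le\chi(\tau)+[\sigma\chi'(\sigma)-\chi(\sigma)]$, and both terms on the right are nonnegative. Hence, using D1,

$$\langle p,y\rangle\le\sum_{i,j}m_{ij}\chi'(\sigma_i)\tau_j\le\sum_j\chi(\tau_j)+\langle p,x\rangle-\sum_i\chi(\sigma_i).$$

Taking $y=x$ and $\chi(t)=t^2,t^3,\dots$, and exchanging the two decompositions, gives uniqueness. The display is then the subgradient inequality. ∎

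Assume that $\mathcal A$ has an SVD. Let $c_1\ge c_2\ge\cdots$ be the coefficients of any decomposition of $x$, and pad both sequences with zeros. By D3, $\sum_{i>k}c_i\ge\sum_{i>k}\sigma_i$ for all $k\ge0$. The sequence $\kappa'(c_i)$ is nonnegative and nondecreasing, so summation by parts gives

$$\sum_i\kappa(\sigma_i)-\sum_i\kappa(c_i)\le\sum_i\kappa'(c_i)(\sigma_i-c_i)\le0.$$

Thus $g(x)=\sum_i\kappa(\sigma_i)$ and $\Psi(x)=\sum_i\psi(\sigma_i)$.

Let $Q(x)=\frac12\sum_i\sigma_i^2$. By Lemma 10, the functions $Q$, $\Psi$ and $\rho Q-\Psi$ are convex. As $J$ is a continuous selection of subgradients of $Q$, we have $\nabla Q=J$. Two convex functions with a differentiable sum are both differentiable. Hence $\Psi$ is differentiable, with the gradient given by Lemma 10. This proves sufficiency and part 1 of Corollary 4. Part 2 follows from D3.

For part 3, the Bregman divergence of $\Psi$ lies between 0 and $\rho$ times that of $Q$. So $\nabla\Psi$ is $\rho L$-Lipschitz. If $\kappa''(0^+)=-\rho$, then $\nabla\Psi(tx)/t\to\rho J(x)$ as $t\downarrow0$, which gives equality. ∎

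### A.3 Theorem 3 (Necessity)

We use three hypotheses.

- **(R)** $\bar g$ is concave and differentiable for every penalty.
- **(T)** Every atom passes the test, and $a\mapsto a^*$ is continuous.
- **(S)** For atoms $a,e$ with $\|a+e\|=2$, $\langle a^*,e\rangle=0$ implies $\langle e^*,a\rangle=0$.

By Proposition 1, (R) implies (T). We first construct the largest singular value, then prove (S), and finally construct the full decomposition.

For $\theta\in(0,1)^m$, let

$$h_\theta(x)=\min_{c_i\ge0,\ a_i\in\mathcal A}\ \sum_{i=1}^m\theta_ic_i+\Big\|x-\sum_{i=1}^mc_ia_i\Big\|.$$

This function is 1-Lipschitz, and so is differentiable almost everywhere. Suppose that $u=\nabla h_\theta(x)$ exists, and take a minimizer with residual $r=x-\sum_ic_ia_i$. Then

$$u\in K,\qquad\langle u,r\rangle=\|r\|,\qquad u\in S_{a_i}(\theta_i)\ \text{ whenever }c_i>0.\tag{3}$$

Indeed, $h_\theta(x+tr)\le h_\theta(x)+t\|r\|$ for $|t|<1$. Also, $h_\theta(x+cb-c_ia_i)\le h_\theta(x)+\theta_i(c-c_i)$ for all $c\ge0$ and atoms $b$.

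#### The largest singular value

Call $y$ a *part* of $x$ if $\|y\|+\|x-y\|=\|x\|$. A part of a part is a part. Under (T), define the convex, 1-Lipschitz function

$$\lambda(x)=\max_{b\in\mathcal A}\langle b^*,x\rangle.$$

**Lemma 11.** *Assume (T).*

1. *$\lambda(x)$ is the largest $c$ such that $ca$ is a part of $x$ for some atom $a$. In particular, $\lambda(y)\le\lambda(x)$ if $y$ is a part of $x$.*
2. *$\min_{c\ge0,a}\,(sc+\|x-ca\|)=\|x\|-(1-s)\lambda(x)$ for $s\in[0,1)$.*
3. *$\lambda$ is differentiable at each atom $a$, with gradient $a^*$.*
4. *If $\|z\|\le1$ and $\langle a^*,z\rangle=1$, then $z=a$.*

*Proof.* Fix $s\in(0,1)$, and let $\ell=(\|\cdot\|-h_s)/(1-s)$, with $m=1$. If $ca$ is a part of $x$, then $\ell(x)\ge c$. In particular, $\ell(x)>0$ for $x\neq0$.

Let $h_s$ and the norm be differentiable at $x\ne0$, and let $x=ca+r$ be optimal, so that $c>0$. By (2) and (3), $u=sa^*+w$ is a proper convex combination of $w$ and $a^*+w$, both in $K$. Both therefore take the value $\|r\|$ at $r$. It follows that

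$$\langle a^*,r\rangle=0,\qquad\|x\|=c+\|r\|,\qquad\nabla\|x\|=a^*+w.$$

Hence $\ell(x)=c=\langle a^*,x\rangle$ and $\nabla\ell(x)=a^*\in K$. So $\ell$ is 1-Lipschitz. Passing to limits, every $x$ has an atom $a$ such that $\ell(x)a$ is a part of $x$ and $\ell(x)=\langle a^*,x\rangle$.

As $x$ tends to an atom $b$, we have $\ell(x)\to\ell(b)=1$, and so $a\to b$. The almost everywhere defined gradient of $\ell$ thus tends to $b^*$. Hence $\ell$ is differentiable at $b$ with gradient $b^*$. By homogeneity and the Lipschitz bound,

$$\ell(x)\ge\ell(x+tb)-t\to\langle b^*,x\rangle\qquad(t\to\infty).$$

Thus $\ell=\lambda$. This proves parts 1 to 3, the case $s=0$ following by a limit.

In part 4, $\lambda(z)=\|z\|=1$, so $z$ is an atom by part 1. The set of such $z$ is convex and consists of extreme points. Hence it is $\{a\}$. ∎

A *greedy decomposition* of $x$ repeatedly removes a part $\lambda(x')a$ from the current residual $x'$.

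#### Symmetry of orthogonality

For $s\in[0,1)$, let $H^s_k(x)$ be the infimum of $s\sum_{i\le k}c_i+\|x-\sum_{i\le k}c_ia_i\|$. Note that $H_k^s\ge s\|\cdot\|$ and $H_k^0=\operatorname{dist}(\cdot,R_k)$.

**Lemma 12.** *Assume (R), and let $\gamma>0$ and $g_0=\min_{k\ge0}(k\gamma+H^s_k)$. Then $\|\cdot\|-g_0$ is convex. It is differentiable near every point at which the minimizing $k$ is unique.*

*Proof.* The function $g_0$ is (1) for $\kappa(t)=\min\{t,\gamma+st\}$. Round off the corner quadratically on an interval of length $\eta$. This gives a penalty, whose regularizer $g_\eta$ satisfies $(1-O(\eta))g_0\le g_\eta\le g_0$. Convexity follows by letting $\eta\to0$.

Suppose that a decomposition within $\eta$ of optimal for $g_\eta(y)$ has a coefficient in the rounded interval. Assigning it to either linear piece shows that two consecutive values of $k$ are within $O(\eta)$ of optimal for $g_0(y)$. Near a point with a unique minimizing $k$, this is impossible for small $\eta$. So $g_\eta=g_0$ there. ∎

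Write $a\perp e$ if $\|a+e\|=2$ and $\lambda(a+e)=1$. This relation is symmetric and closed. By T3, it implies $\langle a^*,e\rangle=\langle e^*,a\rangle=0$.

**Lemma 13.** *Assume (R). Any two atoms of a greedy decomposition satisfy $a\perp e$. In particular, the decomposition ends after at most $d$ steps.*

*Proof.* Let $a$ be removed before $e$. The sum of their two terms is a part of the residual from which $a$ was removed. After scaling, Lemma 11 gives $\|ca+e\|=c+1$ and $\lambda(ca+e)=c$ for some $c\ge1$. Take the least $c\ge1$ with $\lambda(ca+e)=c$, and suppose that $c>1$.

At $x=ca+e$, we have $H^0_0=c+1$, $H^0_1=1$, and $H^0_k=0$ for $k\ge2$. For $\gamma\in(1,c)$, the unique minimizer in Lemma 12 is $k=1$. So $\lambda=\|\cdot\|-H^0_1$ is differentiable near $x$. By T3, $\langle a^*,x\rangle\ge c$, and hence $\nabla\lambda(x)=a^*$.

For small $\varepsilon$, let $y$ minimize $\lambda$ subject to $\|y-x\|\le\varepsilon$. Write $\nabla\lambda(y)=b^*$ for an atom $b$. Optimality gives $\langle b^*,x-y\rangle=\varepsilon$. Thus $\langle b^*,x\rangle=\lambda(y)+\varepsilon\ge\lambda(x)$, and so $b^*=\nabla\lambda(x)=a^*$. By Lemma 11(4), $y=x-\varepsilon a$. Then $\lambda((c-\varepsilon)a+e)=c-\varepsilon$, contradicting minimality.

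The last claim holds because biorthogonal atoms are linearly independent. ∎

**Lemma 14.** *Assume (R). A greedy decomposition of $x\in R_2$ has at most two terms.*

*Proof.* Suppose that it contains three atoms $b,b',e$, and let $y=b+b'$. Both $x$ and $y$ lie in $R_2\setminus R_1$. For $s=0$ and small $\gamma$, the unique minimizer in Lemma 12 is $k=2$ at both points.

Let $p$ be the gradient of $\|\cdot\|-g_0$ at $x$. Near $x$, this function is at most $\|\cdot\|-2\gamma$, with equality at $x$. So $p\in\partial\|x\|$, and $p$ equals 1 at $b$, $b'$ and $e$. By convexity, $\|z\|-g_0(z)\ge\langle p,z\rangle-2\gamma$ for all $z$. Equality holds at $y$. Hence $\|\cdot\|-H_2^0$ has gradient $p$ at $y$ as well.

By T1 and Lemma 13, $p-e^*\in\partial\|y\|$. Thus $-e^*\in\hat\partial H^0_2(y)$, which gives

$$\langle e^*,z-y\rangle\ge-o(\|z-y\|)\qquad\text{for }z\in R_2.\tag{4}$$

As $t\downarrow0$, we also have $\|y-te\|=2-t+H_2^0(y-te)+o(t)\le2+o(t)$. Since $\|y+te\|=2+t$,

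$$\|y+te\|+\|y-te\|-2\|y\|\le t+o(t).\tag{5}$$

Now take $s=\frac12$. At $y$, the values of $H_k^{s}$ for $k=0,1,2,3,\dots$ are $2,\frac32,1,1,\dots$. By Lemma 12 with $\gamma<\frac12$, the function $H_2^{s}-\|\cdot\|$ is differentiable at $y$. So (5) also holds with $H_2^{s}$ in place of the norm. As $H_2^{s}(y+te)\ge1+t/2$, we obtain $H_2^{s}(y-te)\le1+t/2+o(t)$.

Hence $y-te=z+r$, with $z\in R_2$ and $\frac12\|z\|+\|r\|\le1+t/2+o(t)$. Using $\|z\|\ge\langle p,z\rangle=2-t-\langle p,r\rangle$, we get

$$\|r\|-\tfrac12\langle p,r\rangle\le t+o(t).$$

So $r/t$ has a limit point $q$, with $\|q\|-\frac12\langle p,q\rangle\le1$. By (4), $\langle-e^*,q\rangle\ge1$. Since $-e^*$ and $p-e^*$ lie in $K$,

$$\|q\|\ge1\qquad\text{and}\qquad\|q\|-\langle p,q\rangle\ge1.$$

The average of the two left sides is at most 1, so both are equalities. Thus $\|q\|=1$ and $\langle p,q\rangle=0$. But Lemma 11(4) now gives $q=-e$, and so $\langle p,q\rangle=-1$, a contradiction. ∎

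**Lemma 15.** *(R) implies (S).*

*Proof.* Let $\|a+e\|=2$ and $\langle a^*,e\rangle=0$. By Lemma 14, a greedy decomposition of $a+\varepsilon e$ has the form $\sigma b+\tau b'$. By Lemma 11(3), $\sigma=1+o(\varepsilon)$, and so $\tau=\varepsilon+o(\varepsilon)$. Along a subsequence, $b'$ tends to an atom $e'$, and

$$b=a+\varepsilon(e-e')+o(\varepsilon).$$

Since $b\perp b'$, we have $a\perp e'$.

Any $v\in K$ equal to 1 at $a$ and $e$ also equals 1 at $b$, $b'$ and $e'$. By T3, $\langle e'^*,b\rangle\ge0=\langle e'^*,a\rangle$. Dividing by $\varepsilon$ gives $\langle e'^*,e\rangle\ge1$. Hence $e=e'$ by Lemma 11(4), and $a\perp e$. ∎

#### Frames

Call two atoms *orthogonal* if $\|a+e\|=2$ and $\langle a^*,e\rangle=\langle e^*,a\rangle=0$. A *frame* is a family of pairwise orthogonal atoms, and has at most $d$ members. A *frame expansion* is a decomposition whose atoms with positive coefficients form a frame. The next three lemmas use only (T) and (S).

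**Lemma 16.** *If $a$ and $e$ are orthogonal, then $e^*\in N_a$. For every frame and all $c_i\ge0$,*

$$\Big\|\sum_ic_ia_i^*\Big\|_\circ=\max_ic_i,\qquad\Big\|\sum_ic_ia_i\Big\|=\sum_ic_i.$$

*Proof.* Extend $a,e$ to a maximal frame $e_1,\dots,e_k$ on which some $v\in K$ equals 1. Let $w=v-\sum_ie_i^*$. Repeated use of T1 shows that $w+\sum_{i\in I}e_i^*\in K\cap N_{e_j}$ whenever $j\notin I$. By convexity, the same holds for $w+t\sum_{i\in I}e_i^*$ with $t\in[0,1]$. Repeated use of T2 then gives

$$\Big\|w+t\sum_ie_i^*\Big\|_\circ=\max\{t,\omega\},\qquad\text{where }\omega=\|w\|_\circ\le1.$$

Suppose that $\omega>0$, and let the atom $b$ attain this norm for $t=\omega/2$. It then attains the norm for both $t=0$ and $t=\omega$. So $\sum_i\langle e_i^*,b\rangle=0$, and $w/\omega+\sum_ie_i^*\in K$ equals 1 at $b$ and at every $e_i$. By T3 and (S), $b$ is orthogonal to every $e_i$. This contradicts maximality.

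Hence $w=0$ and $e^*\in N_a$. As each $N_a$ is a convex cone, the first formula follows from T2. The second follows by pairing with $\sum_ia_i^*\in K$. ∎

**Lemma 17.** *If $u\in M_a\cap M_b$ and $0<\langle u,a\rangle<\langle u,b\rangle$, then $a$ and $b$ are orthogonal.*

*Proof.* We first make an observation. Let $u\in S_a(s)$ with $0<s<1$, and let $e$ be an atom with $\langle u,e\rangle=1$. Write $u=sa^*+w$ as in (2). Both $w$ and $v=a^*+w$ must equal 1 at $e$. So $\langle a^*,e\rangle=0$, and $a,e$ are orthogonal by (S). By T1, $v-e^*/2\in S_a(1)$, and hence $u-e^*/2\in S_a(s)$.

Now consider all $u\in M_a\cap M_b$ with the two given values. Among those of least dual norm, choose one for which the face $F(u)=\{z:\|z\|\le1,\ \langle u,z\rangle=\|u\|_\circ\}$ has least dimension. Rescale so that $\|u\|_\circ=1$. If $\langle u,b\rangle=1$, the observation with $e=b$ proves the lemma.

Otherwise, take an atom $e\in F(u)$. Applying the observation to both $a$ and $b$ shows that $u'=u-e^*/2$ is another candidate. It is the midpoint of $u$ and $u-e^*\in K$. So it also has least norm, and $F(u')\subset F(u)\cap\{z:\langle e^*,z\rangle=0\}$. This hyperplane misses $e$, so the dimension drops, a contradiction. ∎

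**Lemma 18.** *For every $x$ and $k$, some frame expansion of $x$ has coefficients, beyond the $k$ largest, summing to at most $\operatorname{dist}(x,R_k)$. For every penalty, $g(x)$ is attained by a frame expansion.*

*Proof.* Let $m>d$, let $\theta\in(0,1)^m$ have distinct entries, and let $h_\theta$ be differentiable at $x$. By (3) and Lemma 17, the atoms of a minimizer with $c_i>0$ form a frame. So some $c_j$ is zero. The residual must then vanish, since moving a part of it to position $j$ would lower the cost.

Orthogonality is a closed condition, and $\sum_ic_i=\|x\|$ by Lemma 16. We can therefore pass to limits. For every $x$ and $\theta\in[0,1]^m$, there is a frame expansion $x=\sum_{i\le m}c_ia_i$ with

$$\sum_i\theta_ic_i\le\sum_i\theta_ic_i'+\Big\|x-\sum_ic_i'b_i\Big\|\qquad\text{for all }c_i'\ge0,\ b_i\in\mathcal A.$$

Taking $k$ entries of $\theta$ equal to 0 and the others equal to 1 gives the first claim. For the second, given any decomposition $x=\sum_ic_i'b_i$, take $\theta_i=\kappa'(c_i')$. Concavity gives $\sum_i\kappa(c_i)\le\sum_i\kappa(c_i')$. The minimum over frame expansions is attained by compactness. ∎

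**Lemma 19.** *Assume (T) and (S). Let $\kappa$ be a penalty with $\kappa'(t)\to0$ for which $\Psi$ is convex and differentiable. Let $a_1,\dots,a_k$ be a frame, and $1>s_1>\dots>s_k>0$. Then there is a frame expansion $x=\sum_jc_jb_j$ attaining $g(x)$ such that*

- *$\nabla\Psi(x)=\sum_is_ia_i^*$;*
- *$b_i=a_i$ and $\psi'(c_i)=s_i$ for $i\le k$;*
- *$\psi'(c_j)=0$ for $j>k$.*

*Proof.* We first show that every $x$ has a frame expansion attaining $g(x)$ with

$$\nabla\Psi(x)=\sum_j\psi'(c_j)b_j^*.\tag{6}$$

By continuity, it suffices to treat points where the norm is differentiable. Take a frame expansion attaining $g(x)$. As in (3), $u=\nabla g(x)$ lies in every $S_{b_j}(\kappa'(c_j))$. Adding $\psi'(c_j)b_j^*$ moves $u$ into $S_{b_j}(1)$. By Lemma 16, it keeps $u$ in its slices at the other atoms. After all the additions, the vector lies in $K$ and equals 1 at every $b_j$. It is therefore $\nabla\|x\|$, which proves (6).

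Let $p=\sum_is_ia_i^*$, so that $\|p\|_\circ=s_1<1$. Since $g(x)\le d\,\kappa(\|x\|)=o(\|x\|)$ at infinity, $\Psi-\langle p,\cdot\rangle$ has a minimizer $x$. There, (6) equals $p$.

By Lemma 16, after reordering, $\psi'(c_1)=s_1$ and so $\langle p,b_1\rangle=s_1$. Now $p$ is $(s_1-s_2)a_1^*$ plus a vector of dual norm $s_2$, where $s_{k+1}=0$. Hence $\langle a_1^*,b_1\rangle=1$, and $b_1=a_1$ by Lemma 11(4). Cancel this term and repeat. ∎

#### Completing the proof

Assume (R), so that (T) and (S) hold. Apply Lemma 19 to the SCAD penalty with $\psi'(t)=\min\{(t-1)_+,1\}$. Then $c_i=1+s_i$ for $i\le k$, and $\sum_ia_i$ is a part of $x$. By Lemma 11(1), $g(x)\le\kappa(\lambda(x))+\|x\|-\lambda(x)$. Therefore

$$\psi\Big(\lambda\Big(\sum_ia_i\Big)\Big)\le\psi(\lambda(x))\le\Psi(x)=\sum_{i\le k}\psi(1+s_i).$$

Letting $s_1\to0$ gives

$$\lambda\Big(\sum_ia_i\Big)\le1\quad\text{for every frame.}\tag{7}$$

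We now check Definition 2. Subfamilies of frames are frames, so Lemma 16 and (7) show that every frame satisfies D1 and D2. By Lemmas 18 and 10, every $x$ has a frame expansion, and its coefficients are unique. Lemma 18 gives the inequality $\ge$ in D3, and truncating the expansion gives $\le$. Note that this paragraph uses only (T), (S) and (7).

Finally, take MCP with $\psi(t)=t^2/2$ on $[0,1]$. By Lemma 18, $\Psi$ equals $Q=\frac12\sum_i\sigma_i^2$ near the origin. By homogeneity, $Q$ is $C^1$ everywhere. By Lemma 10, $J=\nabla Q$ satisfies D4 and $J(a)=a^*$. ∎

### A.4 Theorem 5

$(1\Rightarrow2)$ Every atom passes the test by Proposition 1. As $\bar g$ is even, $\nabla\bar g(0)=0$. So $\psi'(c)\|a^*\|_2\le\rho c$ for small $c$, and letting $c\to0$ gives $\|a^*\|_2\le1$. Together with $\langle a^*,a\rangle=1$, this forces $a^*=a$.

$(2\Rightarrow3)$ Here (T) and (S) are immediate, and $\lambda=\|\cdot\|_\circ$. So (7) follows from Lemma 16. Hence D1 to D3 hold, and D4 holds with $J$ the identity.

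$(3\Rightarrow1)$ This is Corollary 4(3).

For the proximal step with stepsize $\eta$, let $x=\sum_i\sigma_ia_i$ and $y=\sum_j\tau_jb_j$ be SVDs. Let $\phi_i(\tau)=\frac12(\sigma_i-\tau)^2+\eta\kappa(\tau)$. With $m_{ij}$ as in Lemma 10,

$$\tfrac12\|x-y\|_2^2+\eta g(y)\ge\sum_i\Big[\sum_jm_{ij}\phi_i(\tau_j)+\Big(1-\sum_jm_{ij}\Big)\phi_i(0)\Big]\ge\sum_i\min_{\tau\ge0}\phi_i(\tau).$$

This bound is attained at $y=\sum_i\hat\tau_ia_i$, where $\hat\tau_i$ minimizes $\phi_i$. ∎

### A.5 Proposition 6

Proposition 1 gives (T), and each $N_e$ is now a subspace. Let $v\in K$ equal 1 at $a$ and $e$, and let $\langle a^*,e\rangle=0$. By T1, both $v-e^*$ and $v-a^*-e^*$ lie in $N_e$. So $a^*\in N_e$, and $e^*+a^*\in K$ by T2. Evaluating at $a$ and using T3 gives (S).

For these four penalties, $\psi'$ is positive on $(0,\infty)$ and strictly increasing near 0. Lemma 19 and continuity then give

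$$\nabla\Psi\Big(\sum_ic_ia_i\Big)=\sum_i\psi'(c_i)a_i^*$$

for every frame and all small $c_i\ge0$. Hence $J(x)=\lim_{t\downarrow0}\nabla\Psi(tx)/(\rho t)$ satisfies D4 for every frame expansion of $x$. It is continuous, because limits of frame expansions are frame expansions.

By Lemma 16, all frame expansions of $x$ have the same largest coefficient $\|J(x)\|_\circ$. By Lemma 18 with $k=1$ and Lemma 11(2), this coefficient is at least $\lambda(x)$. Taking $x=\sum_ia_i$ gives (7), and hence D1 to D3. ∎

### A.6 Proposition 7

**Part 1.** Moreau's decomposition gives $x=x^+-x^-$ with $\langle x^+,x^-\rangle=0$. Use the atoms $x^+/\|x^+\|_2$ and $-x^-/\|x^-\|_2$, omitting zero terms. Any atom has positive inner product with at most one of them. This gives D2, and so $\|x\|=\|x^+\|_2+\|x^-\|_2$. Pairing with these two atoms shows that $\|x-z\|\ge\|x^-\|_2$ for $z\in C$, and $\|x-z\|\ge\|x^+\|_2$ for $z\in-C$. This gives D3.

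**Part 2.** The atomic norm is $\max\{\|x\|_X,\|y\|_Y\}$. Let $J$ be the gradient of $\frac14(\|x\|_X^2+\|y\|_Y^2)$. Suppose that $\|x\|_X\ge\|y\|_Y$, the other case being symmetric. Let $\hat x,\hat y$ be the corresponding unit vectors, with $\hat y$ arbitrary if $y=0$.

Use $a_{1,2}=(\hat x,\pm\hat y)$ and $\sigma_{1,2}=(\|x\|_X\pm\|y\|_Y)/2$. D1 and D4 follow by substitution. D2 holds because $a_1+a_2=(2\hat x,0)$ and $a_1^*+a_2^*=(\nabla\|\hat x\|_X,0)$. D3 holds because $\sigma_2$ is 1-Lipschitz and vanishes on $R_1$.

**Part 3.** Apply $J$ blockwise and merge the decompositions. The norm is the sum of the block norms. So $\operatorname{dist}(x,R_k)$ is obtained by allocating the $k$ atoms among the blocks in the best way, which gives D3. ∎

### A.7 Proposition 8

By Proposition 1, it suffices to show that some atom fails the test. Suppose that all pass.

**Part 1.** The atoms $a\in L_1$ lying in no other subspace are dense in the sphere of $L_1$. For these, $N_a=L_1^\perp$, and $a^*$ has orthogonal projection $a$ on $L_1$. By T2 and the symmetry of $K$,

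$$|\langle a^*,x\rangle|+\operatorname{dist}(x,L_1)\le\|x\|\qquad\text{for all }x.\tag{8}$$

Let $W$ be the span of the atoms at distance 1 from $L_1$. By (8), all these $a^*$ vanish on $W$, so $W\cap L_1=\{0\}$.

The extreme points of the unit ball of $\mathbb R^d/L_1$ are images of atoms at distance 1 from $L_1$. Hence every $x$ can be written as $l+w$, with $l\in L_1$, $w\in W$ and $\|w\|\le\operatorname{dist}(x,L_1)$. Taking the supremum over $a$ in (8) gives $\|x\|\ge\|l\|_2+\|w\|\ge\|l\|+\|w\|$.

By extremality, every atom lies in $L_1$ or in $W$. So $L_j\subset W$ for $j\ge2$, and $L_1$ meets $\sum_{j\ge2}L_j$ only at 0. The same holds for every index. Thus the sum is direct, a contradiction.

**Part 2.** Let $a=e_1\otimes\dots\otimes e_1$. As $a^*$ is unique, it is invariant under $\operatorname{Diag}(1,-1,\dots,-1)$ in each mode. So $a^*=a$.

Consider the form $\operatorname{Re}[(x_1+ix_2)(y_1+iy_2)(z_1+iz_2)]$ on three modes, multiplied by the first coordinates of the other modes. It lies in $K$. It equals 1 at $a$ and at $b=\xi\otimes\xi\otimes\xi\otimes e_1\otimes\dots\otimes e_1$, where $\xi=(-\frac12,\frac{\sqrt3}2,0,\dots,0)$. But $\langle a^*,b\rangle=-\frac18$, contradicting T3.

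**Part 3.** Let $a=(1,\dots,1)$. The value of $a^*$ at $\zeta(1,z,\dots,z^{n-1})$ is $\operatorname{Re}(\zeta P(z))$, for a polynomial $P$ with $\operatorname{Re}P(1)=1$. For $j=0,1,2$, the functional $\operatorname{Re}x_j$ lies in $K$. It equals 1 at $a$ and at every atom with $\zeta=z^{-j}$. So T3 gives $\operatorname{Re}(z^{-j}P(z))\ge0$.

When $\arg z\in(\pi/2,\pi)$, the numbers $1,z^{-1},z^{-2}$ positively span $\mathbb C$. Hence $P$ vanishes on an arc, and so identically, a contradiction.

**Part 4.** Invariance under orthogonal conjugation gives $I^*=I/n$. The atom $b=\operatorname{Diag}(1,-1,\dots,-1)$ has $\|I+b\|=2$. But $\langle I^*,b\rangle=(2-n)/n<0$, contradicting T3. ∎
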